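\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,times,enumitem}
\usepackage[colorlinks=false]{hyperref}
\setenumerate[0]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\mcc}{MCC}
\DeclareMathOperator{\mpc}{MPC}
\DeclareMathOperator{\ecc}{ECC}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Robustness Constants for the Weighted MCC\\ and Its Multiclass Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted Pearson-Matthews Correlation Coefficient (MCC) and its multiclass versions $\ecc$, $\mpc_1$, and $\mpc_2$ score a classifier on observations of unequal importance.
Cortez and Krishnamoorthy studied how far these scores move when the weights are perturbed.
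We determine the optimal constant in such a bound for all four measures and every number $K$ of classes.
Suppose the weights change by a total amount $\eta$, and the lightest true or predicted class originally has weight $m$.
Then $\mcc$, $\mpc_1$, and $\mpc_2$ change by at most $\eta/m$ times
\[
1,\qquad \max\Bigl\{\frac12,\ \frac{2+2\sqrt{K-1}}{K-2+2\sqrt{K-1}}\Bigr\},\qquad\text{and}\qquad \frac{K+1}{K(K-1)},
\]
respectively.
The $\ecc$ changes by at most $3\eta/m_*$, where $m_*$ is the weight outside the heaviest true or predicted class.
These bounds hold for perturbations of every size, and none of the constants can be lowered.
We also show that the second-order bounds previously stated for the multiclass measures do not hold.
\end{abstract}

\section{Introduction}

The Pearson-Matthews Correlation Coefficient (MCC) \cite{Ma1975} summarizes a binary confusion matrix by the correlation between true and predicted labels.
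For three or more classes, it is extended by the coefficient $\ecc$ of Gorodkin \cite{Go2004} and by the coefficients $\mpc_1$ and $\mpc_2$ studied by Stoica and Babu \cite{StBa2024}.
Cortez and Krishnamoorthy \cite{CoKr2025} formalized versions of all four in which each observation has its own weight, such as the area of a parcel of land or the importance of a pixel.

Weights of this kind are measured with error or chosen by judgment.
A reported score should therefore come with a guarantee on how much it could differ under other plausible weights.
Such a guarantee is most needed when some class is rare, since a small perturbation can then bring a denominator close to zero.

\subsection{Our contributions}

Let each of the $N$ weights in a diagonal matrix $S$ change by at most $\epsilon$, so that the total change is $\eta\le N\epsilon$.
For binary classification we prove (Theorem \ref{thm:bin}) that
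\[
|\mcc_W-\mcc_S|\le \eta/m\le N\epsilon/m,
\]
where $W$ holds the new weights and $m$ is the smallest row or column sum of the \emph{original} confusion matrix.
The bound in \cite[Theorem 3.4]{CoKr2025} requires $\epsilon<1/N$ and a nonzero weight of true positives.
It is at least $32\tr(S)^2N\epsilon\,\mcc_S$ when $\mcc_S>0$, and it fails when $\mcc_S\le0$.
Our bound has none of these restrictions, does not depend on the unit of weight, and is attained.

For each $K\ge3$, we find the optimal constants for $\ecc$, $\mpc_1$, and $\mpc_2$ (Theorems \ref{thm:multi} and \ref{thm:sharp}).
These results replace \cite[Theorem 4.5]{CoKr2025}, which asserts changes of order $\epsilon^2$.
That assertion is contradicted by the example in Remark \ref{rmk:counter}.
The role of class imbalance, left for further study in \cite{CoKr2025}, is explicit in all our bounds.

Integrating a bound on the gradient would bring in the class weights along the whole path from $S$ to $W$, and these may approach zero.
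We avoid this loss by working with exact formulas for finite differences.

\subsection{Related work}

The closest work is \cite{CoKr2025}, whose definitions and perturbation model we adopt.
G\"osgens et al.~\cite{Goetal2021} examined qualitative properties of performance measures, and showed that the binary $\mcc$ is monotone in each entry of the confusion matrix while $\ecc$ is not.
Singh and Khim \cite{SiKh2021} gave Lipschitz constants for other measures, including $F_\beta$.
Asghar et al.~\cite[Appendix C]{Asetal2019} observed that altering one record can change the correlation of two binary attributes by about $0.29$ in an arbitrarily large dataset.
Tran and Tran \cite{TrTr2026} computed certificates for comparisons of mean intersection over union under reweighting.

When each weight changes by a bounded \emph{ratio}, sharp bounds for the cosine of an angle follow from the generalized Wielandt inequality \cite{BaHo1960,LiSi2012}.
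This covers $\mcc$ and $\ecc$; see Remark \ref{rmk:rel}.
In the additive model, however, that bound is governed by the smallest individual weight and gives no information once $\epsilon$ reaches it.

We use two familiar ideas.
Proposition \ref{prp:diff} starts from the description of $\mcc$ as a geometric mean of two regression slopes \cite{Po2011}, and Proposition \ref{prp:update} is a form of Welford's updating identity \cite{We1962}.

\section{Definitions}

A \emph{weight matrix} $S$ is a diagonal matrix with entries $S_1,\dots,S_N\ge0$ and trace $s>0$.
We compare $S$ with a second weight matrix $W$, and set
\[
\Delta_n=W_n-S_n,\qquad \eta=\sum_{n=1}^N|\Delta_n|.
\]
Unprimed quantities are computed with $S$ and primed ones with $W$.
Whenever a measure is discussed, its denominators are assumed to be nonzero for both matrices.
For sequences $\bvec x=(x_n)$ and $\bvec y=(y_n)$ of numbers or vectors with $S$-weighted means $\bar x$ and $\bar y$, let
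\[
[\bvec x,\bvec y]_S=\sum_n S_n\,(x_n-\bar x)\cdot(y_n-\bar y).
\]
With $\bvec t$ the true labels and $\bvec c$ the predictions, we write
\[
A=[\bvec t,\bvec t]_S,\qquad B=[\bvec c,\bvec c]_S,\qquad G=[\bvec t,\bvec c]_S.
\]

\subsection{Binary case}

Here $t_n,c_n\in\{0,1\}$.
The entry $C_{ij}$ of the confusion matrix is the total weight of the observations with $(t_n,c_n)=(i,j)$.
Its \emph{margins} are the row sums $P_i$ and the column sums $Q_j$.
We have $A=P_0P_1/s$, $B=Q_0Q_1/s$, and
\[
\mcc_S=\frac{G}{\sqrt{AB}}=\frac{C_{11}C_{00}-C_{10}C_{01}}{\sqrt{P_0P_1Q_0Q_1}}.
\]
Let $p=P_1/s$, $q=Q_1/s$, $m_i=\min\{P_i,Q_i\}$, and $m=\min\{m_0,m_1\}$.

\subsection{Multiclass case}

For $K\ge3$ classes, $\bvec t_n$ and $\bvec c_n$ are among the standard basis vectors $\bvec e_1,\dots,\bvec e_K$.
We define $C_{kl}$, $P_k$, and $Q_l$ as before.
The mean labels are the probability vectors $\bvec p=(P_k/s)_k$ and $\bvec q=(Q_k/s)_k$, with largest entries $p_*$ and $q_*$.
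The $k$th coordinates of the labels form the binary problem of class $k$ against the rest.
Denote its values of $A,B,G$ by $A_k,B_k,G_k$, and put $D_k=\sqrt{A_kB_k}$.
Then $A,B,G$ are the sums of these values over $k$, and the measures of \cite{CoKr2025} are
\[
\ecc^S=\frac{G}{\sqrt{AB}},\qquad
\mpc_1^S=\frac{G}{\sum_kD_k},\qquad
\mpc_2^S=\frac1K\sum_k\frac{G_k}{D_k}.
\]
They lie in $[-1,1]$ by the Cauchy-Schwarz inequality.
Let
\[
m=\min_k\min\{P_k,Q_k\},\qquad m_*=s-\max_k\max\{P_k,Q_k\}\ \ge\ (K-1)m.
\]

\begin{rmk}
The number $m$ is the least total change of weights that makes a denominator of $\mcc$ or $\mpc_2$ vanish, and $m_*$ plays the same role for $\ecc$.
Our bounds thus follow the principle that sensitivity is inversely proportional to the distance to an ill-posed problem \cite{De1987}.
\end{rmk}

\section{Robustness of MCC for Binary Classes}

We begin with an exact expression for the change in $\mcc$.
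Let
\[
\lambda=\sqrt{A/B},\qquad \lambda'=\sqrt{A'/B'},\qquad \theta=\frac{\lambda'}{\lambda+\lambda'}.
\]
This choice of $\theta$ gives
\begin{equation}\label{eq:theta}
\theta\,\frac{\lambda}{\lambda'}+(1-\theta)\,\frac{\lambda'}{\lambda}=1.
\end{equation}

\begin{prop}\label{prp:diff}
We have $\mcc_W-\mcc_S=\sum_{i,j}(-1)^{i+j}g_{ij}\,(C'_{ij}-C_{ij})$, where
\[
g_{ij}=\theta\,\frac{\lambda}{P_i}\Bigl(1-\frac{C'_{ij}}{P'_i}\Bigr)+(1-\theta)\,\frac1{\lambda Q_j}\Bigl(1-\frac{C'_{ij}}{Q'_j}\Bigr)\ \ge0.
\]
In particular, $\mcc$ is nondecreasing in $C_{00},C_{11}$ and nonincreasing in $C_{01},C_{10}$.
\end{prop}

\begin{proof}
Let $r_n=c_n-q'-(G'/A')(t_n-p')$ be the residual of the $W$-weighted regression of $\bvec c$ on $\bvec t$.
Then $\sum W_n(t_n-p)r_n=0$, while $\sum S_n(t_n-p)r_n=G-AG'/A'$.
Subtracting and dividing by $\sqrt{AB}$ gives
\[
\frac{\lambda}{\lambda'}\mcc_W-\mcc_S=\sum_n\Delta_n\frac{t_n-p}{\sqrt{AB}}\,r_n.
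\]
As $\bvec t$ is binary, the fitted value at $t_n=i$ is $C'_{i1}/P'_i$.
So for $(t_n,c_n)=(i,j)$,
\[
r_n=(-1)^{j+1}\Bigl(1-\frac{C'_{ij}}{P'_i}\Bigr)
\qquad\text{and}\qquad
\frac{t_n-p}{\sqrt{AB}}=(-1)^{i+1}\frac{\lambda}{P_i}.
\]
Exchanging $\bvec t$ and $\bvec c$ yields a similar identity for $(\lambda'/\lambda)\mcc_W-\mcc_S$.
Combine the two identities with coefficients $\theta$ and $1-\theta$, and use Eqn.~(\ref{eq:theta}).
\end{proof}

The next lemma bounds these coefficients using the margins of $S$.

\begin{lemma}\label{lem:coef}
Let $0<L\le M$, and suppose that
\begin{equation}\label{eq:marg}
P_1,Q_1\ge L\qquad\text{and}\qquad P_0,Q_0\ge M.
\end{equation}
Put $H_{11}=1/L$, $H_{00}=1/M$, and $H_{10}=H_{01}=\frac12(1/L+1/M)$.
\begin{enumerate}
\item If $p'+q'\le1$, then $g_{ij}\le H_{ij}$ for all $i,j$, and moreover $g_{00}\le(p'+q')/M$.
\item If $p+q\ge1$, then $g_{ij}\le 1/M\le H_{ij}$ for all $i,j$.
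\item If $(p-q)(p'-q')\ge0$, then $g_{00}\le H_{00}$ and $g_{11}\le H_{11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All four margins lie in $[L,s-L]$, so $A\le P_i(s-L)/s$ and $B\ge L(s-L)/s$.
Hence $\lambda^2\le P_i/L$, and symmetrically $\lambda^{-2}\le Q_j/L$.
It follows that
\begin{equation}\label{eq:basic}
\frac{\lambda}{P_i}\le\frac1{\sqrt{LP_i}},\qquad
\frac1{\lambda Q_j}\le\frac1{\sqrt{LQ_j}},\qquad
g_{ij}\le\frac1L.
\end{equation}
Note also that $\lambda-1$ has the sign of $(p-q)(1-p-q)$, and likewise with primes.

\begin{enumerate}
\item Eqn.~(\ref{eq:basic}) covers $g_{11}$.
For $g_{10}$, let
\[
X=\frac\lambda{P_1},\qquad Y=\frac1{\lambda Q_0},\qquad
Z=\frac{X+\lambda Y}{1+\lambda}=\frac{\lambda}{(1+\lambda)P_1}+\frac1{(1+\lambda)Q_0}.
\]
Then $Y\le1/\sqrt{LM}\le H_{10}$.
We also have $Z\le H_{10}$.
For $\lambda\le1$ this holds because $\lambda/(1+\lambda)\le\frac12$ and $1/L\ge1/M$.
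For $\lambda\ge1$, the inequality $P_1\ge L\lambda^2$ bounds the first term of $Z$ by $1/(2L)$, and the second term is at most $1/(2M)$.

If $\lambda'\le1$, then $\theta\le1/(1+\lambda)$, so $g_{10}\le\theta X+(1-\theta)Y\le\max\{Y,Z\}$.
If $\lambda'>1$, then $p'>q'$, and so $C'_{11}/P'_1\le q'/p'\le(\lambda')^{-2}$.
In this case
\[
g_{10}\le\frac{X}{\lambda'(\lambda+\lambda')}+\frac{\lambda Y}{\lambda+\lambda'}\le Z.
\]
Thus $g_{10}\le H_{10}$, and $g_{01}\le H_{01}$ by symmetry.

For $g_{00}$, let $\omega$ be the geometric mean of $q'/(1-p')$ and $p'/(1-q')$.
Both numbers are at most $p'+q'$, since $p'+q'\le1$.
Moreover,
\[
\frac{C'_{01}}{P'_0}\le\frac{q'}{1-p'}=\frac{\omega}{\lambda'},\qquad
\frac{C'_{10}}{Q'_0}\le\frac{p'}{1-q'}=\omega\lambda'.
\]
Eqn.~(\ref{eq:theta}) now gives $g_{00}\le\omega/M\le(p'+q')/M$.

\item Here $P_1\ge Q_0\ge M$ and $Q_1\ge P_0\ge M$, so Eqn.~(\ref{eq:basic}) holds with $M$ in place of $L$.

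\item Only $g_{00}$ needs attention, and by (a) and (b) we may assume $p+q<1<p'+q'$.
Then $(\lambda-1)(\lambda'-1)\le0$, and so
\[
g_{00}\le\frac1M\Bigl(\theta\lambda+\frac{1-\theta}{\lambda}\Bigr)=\frac1M\cdot\frac{\lambda\lambda'+1}{\lambda+\lambda'}\le\frac1M.\qedhere
\]
\end{enumerate}
\end{proof}

We can now prove the binary result.
Its first inequality charges each observation according to its own true and predicted classes.

\begin{theorem}\label{thm:bin}
For any weight matrices $S$ and $W$ at which $\mcc$ is defined,
\[
|\mcc_W-\mcc_S|\ \le\ \frac12\sum_{n=1}^N\Bigl(\frac1{m_{t_n}}+\frac1{m_{c_n}}\Bigr)|\Delta_n|\ \le\ \frac{\eta}{m}.
\]
\end{theorem}

\begin{proof}
Renaming the two classes if necessary, assume $m_1\le m_0$, and fix $L=m_1$, $M=m_0$.
It suffices to show that
\begin{equation}\label{eq:table}
|\mcc(C')-\mcc(C)|\le\sum_{i,j}H_{ij}|C'_{ij}-C_{ij}|
\end{equation}
for all nonnegative $2\times2$ matrices such that $C$ satisfies Eqn.~(\ref{eq:marg}) and $C'$ has positive margins.
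Any such pair comes from two weightings of four observations, so the results above apply to it.

If only diagonal entries change, then $s(p-q)=C_{10}-C_{01}$ is preserved, and Eqn.~(\ref{eq:table}) follows from Proposition \ref{prp:diff} and Lemma \ref{lem:coef}(c).
If only off-diagonal entries change, then $s(p+q-1)=C_{11}-C_{00}$ is preserved, and Part (a) or (b) of the lemma applies instead.

In general, obtain $U$ from $C$ by raising each diagonal entry to $\max\{C_{ii},C'_{ii}\}$.
Obtain $V$ from $U$ by lowering each off-diagonal entry to $\min\{C_{ij},C'_{ij}\}$.
The matrix $U$ satisfies Eqn.~(\ref{eq:marg}).
The margins of $V$ are positive, since $\max\{x,x'\}+\min\{y,y'\}\ge\min\{x+y,x'+y'\}$.
Monotonicity gives $\mcc(C')\le\mcc(V)$.
Applying the two special cases to $(C,U)$ and $(U,V)$, we get
\[
\mcc(C')-\mcc(C)\le\sum_{i,j}H_{ij}|C'_{ij}-C_{ij}|.
\]
For the opposite sign, first raise the off-diagonal entries and then lower the diagonal ones in the same way.
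\end{proof}

\section{Robustness of the Multiclass Measures}

The following identity accounts exactly for the shift in the means caused by reweighting.

\begin{prop}\label{prp:update}
$[\bvec x,\bvec y]_W-[\bvec x,\bvec y]_S=\sum_n\Delta_n\,(x_n-\bar x)\cdot(y_n-\bar y')$.
\end{prop}

\begin{proof}
The $W$-weighted sum of $(x_n-\bar x)\cdot(y_n-\bar y')$ is $[\bvec x,\bvec y]_W$, because the second factor has $W$-mean zero.
The $S$-weighted sum is $[\bvec x,\bvec y]_S$, because the first factor has $S$-mean zero.
\end{proof}

\begin{lemma}\label{lem:ecc}
With $\xi=3\eta/(2m_*)$, we have $|A'-A|\le\xi A$, $|B'-B|\le\xi B$, and $|G'-G|\le\xi\min\{A,B\}$.
\end{lemma}

\begin{proof}
The entries of $\bvec t_n-\bvec p$ lie in $[-p_*,1]$.
Its inner product with a difference of two probability vectors is therefore at most $1+p_*$ in absolute value.
By Proposition \ref{prp:update}, both $|A'-A|$ and $|G'-G|$ are at most $(1+p_*)\eta$.

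Number the classes so that $p_1=p_*$.
Expanding $1=(\sum p_k)^2$ gives $1\ge p_1^2+3\sum_{k\ge2}p_k^2$.
Hence
\[
A=s(1-\|\bvec p\|^2)\ge\tfrac23\,s(1-p_*^2)\ge\tfrac23(1+p_*)\,m_*,
\]
so that $(1+p_*)\eta\le\xi A$.
The other bounds follow by exchanging $\bvec t$ and $\bvec c$.
\end{proof}

The next two lemmas are needed for $\mpc_1$.
Assume $m>0$, and let
\[
\kappa=\kappa_K=\max\Bigl\{\frac12,\ \frac{2+2\sqrt{K-1}}{K-2+2\sqrt{K-1}}\Bigr\},\qquad
\mu=\frac ms,\qquad \beta=\frac1{2(1-\mu)}.
\]
Then $\frac12\le\beta\le1$, and all $p_h,q_h$ lie in $[\mu,\,1-(K-1)\mu]$.
Define
\[
a_h=\sqrt{\frac{p_h(1-p_h)}{\mu(1-\mu)}}\ \ge1,\qquad
b_h=\sqrt{\frac{q_h(1-q_h)}{\mu(1-\mu)}}\ \ge1,\qquad
T=\sum_ha_hb_h,
\]
so that $\sum_hD_h=m(1-\mu)T$.
Finally, let
\begin{equation}\label{eq:uv}
u_h=\frac{p_hb_h}{(1-\mu)a_h}=\frac{\mu\,a_hb_h}{1-p_h}\le\frac{a_hb_h}{K-1},
\qquad
v_h=\frac{q_ha_h}{(1-\mu)b_h}\le\frac{a_hb_h}{K-1}.
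\end{equation}

\begin{lemma}\label{lem:budget}
Let $K\ge4$, fix classes $k,l$ (possibly equal), and set
\[
\sigma_h=\kappa(a_h-1)(b_h-1)+(2\kappa-1)\bigl[(a_h-1)\mathbf 1_{h\ne l}+(b_h-1)\mathbf 1_{h\ne k}\bigr]\ \ge0.
\]
\begin{enumerate}
\item $2+a_l+b_k+\sum_h\sigma_h\le\kappa T$.
\item If $h\notin\{k,l\}$, then $u_h,v_h\le\beta+\sigma_h$.
If $k\ne l$, then $u_l\le a_l+\sigma_l$ and $v_k\le b_k+\sigma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K\ge4$, we have $\frac12\le\kappa\le1$.
\begin{enumerate}
\item Let $R=\sqrt{K-1}$ and $z=\sum_{h\ne l}(a_h-1)$.
From
\[
p_l(1-p_l)=\sum_{h\ne l}p_hp_l\le\sum_{h\ne l}p_h(1-p_h)
\]
we get $a_l^2\le\sum_{h\ne l}a_h^2$.
The triangle inequality in $\mathbb R^{K-1}$ then gives $a_l\le R+z$.
The definition of $\kappa$ ensures $1+(1-\kappa)R\le\kappa(K/2-1)$.
Therefore
\[
1+a_l+(2\kappa-1)z\ \le\ 1+(1-\kappa)R+\kappa(a_l+z)\ \le\ \kappa\sum_h\bigl(a_h-\tfrac12\bigr).
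\]
Add the corresponding inequality for $b_k$, and use $ab=(a-\frac12)+(b-\frac12)+(a-1)(b-1)$.

\item By symmetry it is enough to bound $u_h$.
For $K=4,5,6,7,8$, the value $2\kappa-1$ is at least $1,\,0.71,\,0.52,\,0.39,\,0.29$, respectively.
In these cases $\kappa\ge2\kappa-1\ge1/(K-1)$.
Hence $\sigma_h\ge(a_hb_h-1)/(K-1)$ for $h\notin\{k,l\}$, and $\sigma_l\ge(a_lb_l-a_l)/(K-1)$ if $k\ne l$.
The claims follow from Eqn.~(\ref{eq:uv}).

For $K\ge9$ we show that $u_h\le\beta+\sigma_h$ for every $h$, which suffices as $\beta\le1\le a_l$.
If $p_h\le\frac12$, then
\[
u_h=2\beta\sqrt{\frac{p_h}{1-p_h}\,q_h(1-q_h)}\le\beta.
\]
If $p_h>\frac12$, then $a_h^2\ge(K-1)/2\ge4$, and so
\[
u_h\le\frac{b_h}{a_h}\le\frac12+\frac{b_h-1}2\le\beta+\kappa(a_h-1)(b_h-1).\qedhere
\]
\end{enumerate}
\end{proof}

The quantity $F$ below bounds the effect of a single observation on $\mpc_1$.

\begin{lemma}\label{lem:F}
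Let $K\ge3$.
For classes $k,l$ and any probability vectors $\bvec p',\bvec q'$, put $\bvec x=\bvec e_k-\bvec p$, $\bvec x'=\bvec e_k-\bvec p'$, $\bvec y=\bvec e_l-\bvec q$, $\bvec y'=\bvec e_l-\bvec q'$, and
\[
w_h=\max\Bigl\{2\beta\,\frac{b_h}{a_h}|x_hx'_h|,\ 2\beta\,\frac{a_h}{b_h}|y_hy'_h|\Bigr\}.
\]
Then $F:=\beta\bigl(|\bvec x\cdot\bvec y'|+|\bvec x'\cdot\bvec y|\bigr)+\sum_hw_h\le\kappa T$.
\end{lemma}

\begin{proof}
As $F$ is convex in $(\bvec p',\bvec q')$, we may take $\bvec p'=\bvec e_j$ and $\bvec q'=\bvec e_i$.
The choice $j=k$ gives $\bvec x'=\bvec 0$, and any other $j$ makes $F$ at least as large.
So assume $j\ne k$, and similarly $i\ne l$.
Let
\[
\nu=\mathbf 1_{l\in\{k,j\}}+\mathbf 1_{k\in\{l,i\}},\qquad d=p_*+q_*-2\mu\le2-6\mu.
\]
Since $\bvec x'\cdot\bvec y=\mathbf 1_{l=k}-\mathbf 1_{l=j}+q_j-q_k$, and similarly for $\bvec x\cdot\bvec y'$, we get
\begin{equation}\label{eq:F}
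F\le\beta(\nu+d)+\sum_hw_h.
\end{equation}
The first entry of the maximum defining $w_h$ is at most $b_k$ for $h=k$, equals $u_j$ for $h=j$, and vanishes otherwise.
The second is at most $a_l$ for $h=l$, equals $v_i$ for $h=i$, and vanishes otherwise.

\emph{Case $K\ge4$, $k\ne l$.}
By Lemma \ref{lem:budget}(b), $w_k\le b_k+\sigma_k$ and $w_l\le a_l+\sigma_l$.
At most $2-\nu$ other terms $w_h$ are nonzero, and each is at most $\beta+\sigma_h$.
Thus
\[
F\le\beta(2+d)+a_l+b_k+\sum_h\sigma_h.
\]
As $\beta(2+d)\le2$, Lemma \ref{lem:budget}(a) gives $F\le\kappa T$.

\emph{Case $K\ge4$, $k=l$.}
Now $\nu=2$ and $w_k\le\max\{a_k,b_k\}\le a_k+b_k-1$.
At most two other terms are nonzero, so
\[
F\le\beta(4+d)-1+a_l+b_k+\sum_h\sigma_h.
\]
As $\beta(4+d)\le3$, we conclude in the same way.

\emph{Case $K=3$.}
By Eqn.~(\ref{eq:uv}), we have $w_h\le a_hb_h$ for all $h$, and $w_h\le a_hb_h-\frac12$ for $h\notin\{k,l\}$.
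If $k=l$, there are two classes of the latter kind.
If $k\ne l$, there is one, and it has $w_h=0\le a_hb_h-1$ when $\nu=2$.
So $\sum_hw_h\le T-\nu/2$ in every case, and Eqn.~(\ref{eq:F}) gives
\[
F\le T+\beta(\nu\mu+d)\le T+\beta(p_*+q_*).
\]
Let $z=2\beta p_*\le1$.
A class with $p_h=p_*$ has $a_h^2=z(1-p_*)/\mu\ge2z\ge2z^2$.
Therefore
\[
\sum_h\bigl(a_h-\tfrac12\bigr)\ge\tfrac12+\sqrt2\,z\ge(1+2\sqrt2)\,\beta p_*.
\]
Adding the same bound for $\bvec q$ and using $ab\ge a+b-1$, we get $T\ge(1+2\sqrt2)\beta(p_*+q_*)$.
Hence $F\le\bigl(1+\frac1{1+2\sqrt2}\bigr)T=\kappa_3T$.
\end{proof}

We now combine these estimates to obtain the multiclass result.
As in the binary case, $m$ and $m_*$ are computed from $S$ alone.

\begin{theorem}\label{thm:multi}
Let $K\ge3$, and let $S$ and $W$ be any weight matrices at which the measure in question is defined.
In Part (b), assume also that $m>0$.
\begin{enumerate}
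\item $\displaystyle \bigl|\ecc^W-\ecc^S\bigr|\le\frac{3\eta}{m_*}$.
\item $\displaystyle \bigl|\mpc_1^W-\mpc_1^S\bigr|\le\max\Bigl\{\frac12,\ \frac{2+2\sqrt{K-1}}{K-2+2\sqrt{K-1}}\Bigr\}\,\frac\eta m$.
\item $\displaystyle \bigl|\mpc_2^W-\mpc_2^S\bigr|\le\frac{K+1}{K(K-1)}\,\frac\eta m$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho=G/D$ and $\rho'=G'/D'\in[-1,1]$ with $D,D'>0$, then
\begin{equation}\label{eq:quot}
D\,|\rho'-\rho|=|G'-G-\rho'(D'-D)|\le|G'-G|+|D'-D|.
\end{equation}
Also, a geometric mean lies between its arguments, so
\begin{equation}\label{eq:geo}
|\sqrt{xy}-1|\le\max\{|x-1|,|y-1|\}\qquad\text{for }x,y\ge0.
\end{equation}

\begin{enumerate}
\item Take $D=\sqrt{AB}$.
By Lemma \ref{lem:ecc} and Eqn.~(\ref{eq:geo}), both terms on the right of Eqn.~(\ref{eq:quot}) are at most $\xi D$, and $2\xi=3\eta/m_*$.

\item Take $D=\sum_hD_h$.
By Eqn.~(\ref{eq:geo}),
\[
|D'_h-D_h|\le\max\Bigl\{\frac{b_h}{a_h}|A'_h-A_h|,\ \frac{a_h}{b_h}|B'_h-B_h|\Bigr\}.
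\]
For observation $n$, use the notation of Lemma \ref{lem:F} with $\bvec e_k=\bvec t_n$ and $\bvec e_l=\bvec c_n$, and write $F_n$ for $F$.
By Proposition \ref{prp:update}, the differences $A'_h-A_h$, $B'_h-B_h$, and $G'-G$ are the sums over $n$ of $\Delta_n$ times
\[
x_hx'_h,\qquad y_hy'_h,\qquad\text{and}\qquad\tfrac12(\bvec x\cdot\bvec y'+\bvec x'\cdot\bvec y),
\]
respectively.
For the last one we averaged the identity over the two orders of $\bvec t$ and $\bvec c$.
Eqn.~(\ref{eq:quot}) and Lemma \ref{lem:F} now give
\[
m(1-\mu)T\,\bigl|\mpc_1^W-\mpc_1^S\bigr|\le(1-\mu)\sum_n|\Delta_n|F_n\le(1-\mu)\,\kappa T\eta.
\]

\item Let $\phi_k=G_k/D_k$ be the $\mcc$ of class $k$ against the rest.
Each of these binary problems satisfies Eqn.~(\ref{eq:marg}) with $L=m$ and $M=(K-1)m$.
Put $H=\frac12(1/m+1/M)\ge1/M$.
Call class $k$ \emph{light} if $p'_k+q'_k\le1$, and \emph{heavy} otherwise.
Since $\sum_k(p'_k+q'_k)=2$, at most one class is heavy.

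By Proposition \ref{prp:diff} and Lemma \ref{lem:coef}(a), $\sum_{k\text{ light}}(\phi'_k-\phi_k)=\sum_n\gamma_n\Delta_n$, where the contribution of a light class $k$ to $\gamma_n$ lies in
\[
\begin{cases}
[0,\ 1/m] & \text{if $n$ is a true positive for $k$},\\
[-H,\ 0] & \text{if $n$ is a false positive or false negative for $k$},\\
[0,\ (p'_k+q'_k)/M] & \text{if $n$ is a true negative for $k$}.
\end{cases}
\]
Each observation is either a true positive for one class or an error for two classes, and it is a true negative for all others.
If all classes are light, it follows that $-2H\le\gamma_n\le1/m+2/M$, and so $|\gamma_n|\le1/m+2/M$.

Suppose instead that class $h$ is heavy.
The true negative contributions of the light classes then add up to less than $1/M$.
Theorem \ref{thm:bin} gives $|\phi'_h-\phi_h|\le\sum_n\gamma_n^*|\Delta_n|$, with the following values.
\[
\begin{array}{l|ccc}
\text{role of $n$ for class $h$} & \text{true positive} & \text{error} & \text{true negative}\\ \hline
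\gamma_n^* & 1/m & H & 1/M\\
\text{bound on }|\gamma_n| & 1/M & H & 2H
\end{array}
\]
Each column sums to at most $1/m+2/M$.
In both cases, then,
\[
\Bigl|\sum_k(\phi'_k-\phi_k)\Bigr|\le\Bigl(\frac1m+\frac2M\Bigr)\eta=\frac{K+1}{K-1}\,\frac\eta m.
\]
Divide by $K$.\qedhere
\end{enumerate}
\end{proof}

\begin{rmk}\label{rmk:rel}
If $|\Delta_n|\le\delta S_n$ for all $n$, with $\delta<1$, then each of the four measures $\rho$ also satisfies
\begin{equation}\label{eq:wiel}
\frac{\rho-\delta}{1-\delta\rho}\le\rho'\le\frac{\rho+\delta}{1+\delta\rho}.
\end{equation}
For $\mcc$ and $\ecc$ this is the generalized Wielandt inequality \cite[Eqn.~(2.10)]{LiSi2012}, and it extends readily to the other two.
Indeed,
\[
\sqrt{AB}\pm G=\tfrac12\inf_{r>0,\,\bvec z}\sum_nS_n\|r\bvec t_n\pm\bvec c_n/r-\bvec z\|^2
\]
changes by a factor in $[1-\delta,1+\delta]$.
So does each $D_k\pm G_k$, and hence so does their sum.
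Comparing the two signs gives Eqn.~(\ref{eq:wiel}) for $\mcc$, $\ecc$, and $\mpc_1$.
For $\mpc_2$, average over the classes and use that the upper bound is concave in $\rho$ and the lower bound is convex.
\end{rmk}

\section{Exact Computations and Optimality}

We now evaluate the measures on explicit confusion matrices.
Entries that are not mentioned are zero, and each entry is the weight of one observation.

\begin{theorem}\label{thm:sharp}
In the bound $\eta/m$ of Theorem \ref{thm:bin}, and in each part of Theorem \ref{thm:multi} for every $K\ge3$, the constant is the smallest possible.
This remains true if all weights must be positive and $\eta$ is replaced by $N\epsilon$, where $\max_n|\Delta_n|<\epsilon$.
\end{theorem}

\begin{proof}
\emph{MCC.}
Given $m_0,m_1>0$ and $0<b<m$, let $C_{01}=C_{10}=b$ and $C_{ii}=m_i-b$.
Then $\mcc=1-b/m_0-b/m_1$.
Setting one $C_{ii}$ to zero lowers $\mcc$ by exactly $C_{ii}/m_i$, which is $\eta/m$ when $m_i=m$.
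Setting both off-diagonal entries to zero raises it by $b/m_0+b/m_1$.
So the three coefficients in the first inequality of Theorem \ref{thm:bin} are attained as well.

\emph{ECC.}
Let $C_{12}=C_{21}=1$, so that $m_*=1$ and $\ecc=-1$.
Raising $C_{33}$ from $0$ to $\eta$ gives $\ecc=(\eta-1)/(1+2\eta)$.
The change is $3\eta/(1+2\eta)$, and we let $\eta\to0$.

\emph{MPC$_1$.}
Let $C_{12}=y\ge1$, $C_{21}=1$, and $C_{kk}=1$ for $k\ge3$, so that $m=1$.
As $y\to\infty$, we have $G_k\to-1$ and $D_k\to\sqrt{K-1}$ for $k=1,2$, while $G_k=D_k\to1$ for $k\ge3$.
Setting $C_{21}$ to zero has $\eta=1$ and makes $\mpc_1=1$.
The change tends to
\[
1-\frac{K-4}{K-2+2\sqrt{K-1}}=\frac{2+2\sqrt{K-1}}{K-2+2\sqrt{K-1}},
\]
which is $\kappa_K$ for $K\le12$.

For $K\ge13$ we have $\kappa_K=\frac12$.
Let $C_{13}=C_{14}=y^4$, $C_{22}=y$, and $C_{kk}=1$ for $k\ne2$, and then set $C_{33}$ and $C_{44}$ to zero.
Here $m=1$ and $\eta=2$.
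As $y\to\infty$, both weightings have $G_2=D_2\sim y$, $|G_k|\le1$ for $k\ne2$, $D_1=O(\sqrt y)$, and $D_k\le1$ for $k\ge5$.
But $D_3=D_4\sim y^2/\sqrt2$, while $D'_3=D'_4=0$.
Thus $\mpc_1^S\to0$ and $\mpc_1^W\to1$.

\emph{MPC$_2$.}
Let $C_{12}=C_{21}=1$, and let $C_{kk}=1$ and $C_{1k}=C_{k1}=\zeta>0$ for $k\ge3$.
Set all diagonal entries to zero.
Here $m=1$ and $\eta=K-2$.
In the limit $\zeta\to0$, the values $\phi_1,\phi_2$ fall from $-1/(K-1)$ to $-1$, and every other $\phi_k$ falls from $1$ to $0$.
The change in $\mpc_2$ tends to
\[
\frac1K\Bigl(2\,\frac{K-2}{K-1}+K-2\Bigr)=\frac{K+1}{K(K-1)}\,\eta.
\]

By continuity, zero weights in these examples can be replaced by small positive ones.
Finally, for large $J$, split observation $n$ into $\lfloor J|\Delta_n|\rfloor+1$ copies that share its weights equally.
The confusion matrices are unchanged, and every weight now moves by less than $\epsilon=1/J$.
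The new sample size times $\epsilon$ is at most $\eta+N/J$, which tends to $\eta$.
\end{proof}

\begin{rmk}\label{rmk:counter}
For $K\ge2$ and $0<y<1$, let $C_{kk}=y$ and $C_{k,k+1}=1-y$, with indices modulo $K$.
All margins equal $1$, and every measure equals $(Ky-1)/(K-1)$.
For small $\epsilon$, replacing $y$ by $y+\epsilon/2$ moves each weight by less than $\epsilon$ and each measure by $K\epsilon/(2K-2)$.
Hence the bounds of order $\epsilon^2$ in \cite[Theorem 4.5]{CoKr2025} cannot hold.
Taking $y=1/K$ shows that no bound proportional to the original score can hold either, even in the binary case.
\end{rmk}

For a numerical comparison, take the weights used in the experiments of \cite{CoKr2025}: three blocks of $50$ observations, with weights $1$, $100$, and $10000$.
Give each block $20$ true positives, $20$ true negatives, and $5$ errors of each kind.
Then $\mcc_S=0.6$ and $m=252525$.
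By monotonicity, the extreme values of $\mcc_W$ under $|\Delta_n|\le\epsilon$ occur when all correctly classified observations gain $\epsilon$ and all others lose $\epsilon$, or the reverse.
For $\epsilon=0.005$ we get the following.

\begin{center}
\begin{tabular}{l|r}
Bound of \cite[Theorem 3.4]{CoKr2025} & $>3.6\times10^{12}$\\
Wielandt bound, Eqn.~(\ref{eq:wiel}) & $3.2\times10^{-3}$\\
Theorem \ref{thm:bin} & $3.0\times10^{-6}$\\
Largest actual change & $9.5\times10^{-7}$
\end{tabular}
\end{center}

\section{Discussion}

The worst-case sensitivity of each measure is controlled by one number that can be read from the confusion matrix.
For $\ecc$ it is the weight outside the heaviest class, so a rare class does no harm unless one class dominates.
For the other measures it is the weight of the lightest class.
The two $\mpc$ measures then behave differently as classes are added.
The optimal constant for $\mpc_2$ decays like $1/K$, whereas that for $\mpc_1$ decreases from about $1.26$ at $K=3$ and stays at $\frac12$ from $K=13$ on.

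Our constants are optimal over all datasets, and a particular dataset may be more stable.
In the binary case, monotonicity gives the exact range of the score for given data and given $\epsilon$.
We have not determined that range for the multiclass measures, nor have we treated weight matrices that are not diagonal.

\end{document}
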